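\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,noend]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\begin{document}

\title{A short proof that the $S$-labeling relaxation is exact\\ for paths, cycles and perfect $n$-ary trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the $S$-labeling problem, the nodes of a graph are numbered from $1$ to $|V|$, each edge pays the smaller number at its ends, and the total payment is to be minimized. Sinnl showed that two Mixed-Integer Programming (MIP) formulations of this problem have no integrality gap for paths, cycles and perfect $n$-ary trees, and obtained optimal labelings and closed formulas for these graphs. His proof computes a primal and a dual value separately for each graph class and parity, and then compares them.

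We replace these computations by a single count, which applies whenever the first $q$ nodes cover all edges and the first $q-1$ nodes are pairwise non-adjacent and of maximum degree. This condition can be read off for all three classes. It also characterizes the labelings that attain the value of Sinnl's dual heuristic.
\end{abstract}

\section{Introduction and motivation}

Many optimization problems on graphs ask for a numbering of the nodes that minimizes a sum of edge costs (see the survey~\cite{diaz}). This note is about the following one.

\begin{definition}[The $S$-labeling problem ($S$-LP)]
A labeling of a simple graph $G=(V,E)$ is a bijection $\phi:V\to\{1,\ldots,|V|\}$. An edge $\{i,j\}$ contributes $\min\{\phi(i),\phi(j)\}$, and $SL_\phi$ is the sum of all contributions. The $S$-LP asks for a labeling $\phi^*$ that minimizes this sum.
\end{definition}

Under this name the problem goes back to Vialette~\cite{vialette}. Fertin, Rusu and Vialette~\cite{frv} gave lower bounds, approximation algorithms, and exact algorithms for caterpillars and split graphs, and they stated the optimal values for paths and cycles. The same problem had been studied as \emph{min sum vertex cover} by Feige, Lov\'asz and Tetali~\cite{flt}, and Gera et al.~\cite{gera} determined its optimal value for several graph families. Sinnl~\cite{sinnl} proposed two MIP formulations and a heuristic for the dual of the Linear Programming (LP) relaxation. His main theoretical result~\cite[Theorems 2--4]{sinnl} is that, for paths, cycles and perfect $n$-ary trees, the value $z^P$ of an explicit labeling equals the value $z^D$ reached by the heuristic. Hence the labeling is optimal and there is no integrality gap. His proof, the only one we know of, evaluates eight sums (primal and dual, odd and even, paths and trees) and treats cycles by analogy.

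\paragraph{Contribution and paper outline}
We prove this result for all three classes by one argument. The labelings in question share a property, which we call being \emph{packed}, and the cost of a packed labeling agrees term by term with the objective of a dual solution. To obtain $z^P=z^D$ we therefore need neither the step at which the heuristic stops, nor a parity distinction, nor a formula in $|V|$ for either value. The closed formulas follow afterwards by substitution. The only outside fact we use is weak LP duality.

The formulations, the heuristic and the labelings are those of~\cite{sinnl}, apart from a necessary correction for odd cycles (Example~\ref{ex:cycle}). The idea behind the lower bound, that a label accounts for no more edges than the maximum degree, is standard for integral labelings; see~\cite{flt,frv} and~\cite[Section 4]{biniaz}. Our contribution is the common criterion and the shorter proof.

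Section~\ref{sec:form} recalls the formulations. Section~\ref{sec:analyze} proves the criterion, applies it to the three classes and adds a converse. Section~\ref{sec:con} concludes.

\section{Mixed-Integer Programming formulations for the $S$-LP}\label{sec:form}

We assume $E\neq\emptyset$, as otherwise all optimal values are zero. Let $\Delta$ be the maximum degree of $G$, and write $t^+=\max\{t,0\}$. The indices $k,l,q$ range over $\{1,\ldots,|V|\}$.

In both formulations of~\cite{sinnl}, the variable $x_i^k$ indicates that node $i$ has label $k$. We only need their LP-relaxations, in which
\begin{equation}\label{eq:assign}
\sum_{i\in V}x_i^k=1\quad\forall k,\qquad \sum_k x_i^k=1\quad\forall i\in V,\qquad x\geq0.
\end{equation}
In the first formulation, $\theta_e\geq0$ is the contribution of edge $e$. In the second, $d_e^k\geq0$ indicates that this contribution is $k$. With the constraints imposed for all $e=\{i,j\}\in E$ and all $k$, the relaxations are
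\begin{align}
z_1&=\min\Big\{\sum_{e\in E}\theta_e\;:\;\eqref{eq:assign},\quad \theta_e\geq k-\sum_{l<k}(k-l)(x_i^l+x_j^l)\Big\},\tag{F1}\\
z_2&=\min\Big\{\sum_{e\in E}\sum_k k\,d_e^k\;:\;\eqref{eq:assign},\quad \sum_l d_e^l=1,\quad d_e^k\leq x_i^k+x_j^k\Big\}.\tag{F2}
\end{align}
Every labeling $\phi$ gives a feasible solution of value $SL_\phi$ in both. For (F1), note that if $e$ contributes $a$, then the right-hand side of its constraint is at most $k-(k-a)^+\leq a$. Thus $z_1,z_2\leq SL_{\phi^*}$, and a formulation has \emph{no integrality gap} if equality holds for it.

\section{Analyzing the formulations for special classes of graphs}\label{sec:analyze}

\subsection{The dual heuristic and packed labelings}

The dual of (F2) maximizes $\sum_k\alpha_k+\sum_i\beta_i+\sum_e\gamma_e$ subject to
\begin{equation}\label{eq:dual}
\alpha_k+\beta_i+\sum_{e\ni i}\delta_e^k\leq0,\qquad \gamma_e-\delta_e^k\leq k,\qquad \delta_e^k\geq0\qquad\forall i,e,k.
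\end{equation}
Algorithm~\ref{alg:dual} is Sinnl's heuristic for this problem.\footnote{We follow the description and the proofs in~\cite[Section 3]{sinnl}. The pseudocode printed there has two misprints: it raises $\alpha_k$ instead of lowering it, and it records the gain of step $q$ as $|E|-\Delta$ instead of $|E|-q\Delta$.}

\begin{algorithm}[h!tb]
\DontPrintSemicolon
set $\alpha,\beta,\delta$ to zero, every $\gamma_e$ to one, and $q\gets1$\;
\While{$|E|-q\Delta>0$}{
for every $k\leq q$, lower $\alpha_k$ by $\Delta$ and raise every $\delta_e^k$ by one\;
raise every $\gamma_e$ by one, and set $q\gets q+1$\;
}
return the current solution and its objective value $z^D$\;
\caption{The dual heuristic of~\cite{sinnl}\label{alg:dual}}
\end{algorithm}

The counter $q$ never exceeds $|V|$, because $|E|\leq|V|\Delta$. Whenever the loop condition is tested, the current solution is
\[
\gamma_e=q,\qquad \delta_e^k=(q-k)^+,\qquad \alpha_k=-\Delta(q-k)^+,\qquad \beta_i=0.
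\]
It satisfies~\eqref{eq:dual}, since $\deg(i)\leq\Delta$ and $q-(q-k)^+\leq k$. Its objective value is
\begin{equation}\label{eq:B}
B(q):=q|E|-\Delta\sum_{k<q}(q-k)=q\Big(|E|-\frac{\Delta(q-1)}{2}\Big).
\end{equation}

\begin{lemma}\label{lem:bound}
For every graph and every $q$, we have $B(q)\leq z^D\leq\min\{z_1,z_2\}$.
\end{lemma}

\begin{proof}
The increments $B(q+1)-B(q)=|E|-q\Delta$ are decreasing, and the algorithm stops at the first one that is not positive. So $z^D=\max_q B(q)$. Weak duality gives $z^D\leq z_2$. Adding the constraints of (F1) with $k=q$ over all edges and using~\eqref{eq:assign} gives
\begin{equation}\label{eq:sum}
\sum_{e\in E}\theta_e\;\geq\;q|E|-\sum_{l<q}(q-l)\sum_{i\in V}\deg(i)\,x_i^l\;\geq\;B(q)
\end{equation}
for every $q$, and hence $z^D\leq z_1$.
\end{proof}

Expression~\eqref{eq:B} can be read as the cost of a labeling: charge $q$ to every edge, and for each $k<q$ refund $q-k$ to $\Delta$ edges. This suggests the following definition.

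\begin{definition}
A labeling is \emph{$q$-packed} if
\begin{itemize}
\item[(P1)] every edge has an end-node with label at most $q$, and
\item[(P2)] the nodes with label less than $q$ are pairwise non-adjacent and have degree $\Delta$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:main}
Let $z^P$ be the value of a $q$-packed labeling. Then
\[
z^P=B(q)=z^D=z_1=z_2=SL_{\phi^*}.
\]
In particular, the labeling is optimal and neither formulation has an integrality gap.
\end{theorem}

\begin{proof}
By (P2), for each $k<q$ exactly $\Delta$ edges contribute $k$, namely those at the node with label $k$. By (P1), all other edges contribute $q$. So $z^P=B(q)$, and for $s=1,2$ Lemma~\ref{lem:bound} gives
\[
z^P=B(q)\leq z^D\leq z_s\leq SL_{\phi^*}\leq z^P.\qedhere
\]
\end{proof}

\subsection{Paths and cycles}

Let $G$ be a path or a cycle with $m$ edges. List its nodes in order as $u_1,\ldots,u_{m+1}$, where $u_{m+1}=u_1$ for a cycle. Algorithm~\ref{alg:path} labels $G$ in linear time.

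\begin{algorithm}[h!tb]
\DontPrintSemicolon
give label $k$ to $u_{2k}$ for $k=1,\ldots,q$, where $q=\lceil m/2\rceil$\;
distribute the unused labels in any way\;
\caption{Labeling a path or a cycle\label{alg:path}}
\end{algorithm}

\begin{theorem}\label{thm:path}
For a path or a cycle with $m$ edges, the value $z^P$ of the labeling from Algorithm~\ref{alg:path} satisfies
\[
z^P=z^D=z_1=z_2=SL_{\phi^*}=\lceil m/2\rceil\big(\lfloor m/2\rfloor+1\big).
\]
\end{theorem}

\begin{proof}
Every edge $\{u_j,u_{j+1}\}$ has an end-node of even index, which gives (P1). As $2q-2<m$, the nodes $u_2,u_4,\ldots,u_{2q-2}$ are pairwise non-adjacent and have degree two, the largest possible. This gives (P2), so Theorem~\ref{thm:main} applies. Since $\Delta=2$ or $q=1$, we have $B(q)=q(m-q+1)$.
\end{proof}

The value is $m^2/4+m/2$ for even $m$ and $(m+1)^2/4$ for odd $m$, as stated in~\cite{frv,sinnl}. For paths and even cycles, Algorithm~\ref{alg:path} coincides with Algorithms~3 and~4 of~\cite{sinnl}. For an odd cycle, the edge $\{u_m,u_1\}$ is left over after $q-1$ labels, and we give label $q$ to $u_1$ (giving it to $u_m$ also yields a $q$-packed labeling). In~\cite{sinnl} this label may go to any unlabeled node, which is too permissive.

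\begin{example}\label{ex:cycle}
On the cycle with five nodes, Algorithm~4 of~\cite{sinnl} may give the labels $4,1,3,2,5$ to $u_1,\ldots,u_5$. This costs $1+1+2+2+4=10$, whereas $z^D=SL_{\phi^*}=9$.
\end{example}

\subsection{Perfect $n$-ary trees}

In a perfect $n$-ary tree of depth $d\geq2$, each node at depth less than $d$ has $n$ children, and the nodes at depth $d$ have none. The root has depth one, which is the convention underlying the formulas of~\cite{sinnl}. Algorithm~\ref{alg:tree} is Algorithm~5 of~\cite{sinnl} with its two cases merged. It runs in linear time.

\begin{algorithm}[h!tb]
\DontPrintSemicolon
let $C$ be the set of nodes at depths $d-1,d-3,\ldots$, and let $q=|C|$\;
give the labels $1,\ldots,q$ to $C$, with label $q$ going to the root if it lies in $C$\;
distribute the unused labels in any way\;
\caption{Labeling a perfect $n$-ary tree of depth $d$\label{alg:tree}}
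\end{algorithm}

\begin{theorem}\label{thm:tree}
For a perfect $n$-ary tree of depth $d$, the value $z^P$ of the labeling from Algorithm~\ref{alg:tree} satisfies
\[
z^P=z^D=z_1=z_2=SL_{\phi^*}=\frac{(|E|+\varepsilon)(|E|+n+1-\varepsilon)}{2(n+1)},
\]
where $\varepsilon=0$ for odd $d$ and $\varepsilon=1$ for even $d$.
\end{theorem}

\begin{proof}
Every edge joins consecutive depths, so it has exactly one end-node in $C$. Every node of $C$ other than the root has a parent and $n$ children, so its degree is $n+1$, the largest possible. Hence the labeling is $q$-packed and Theorem~\ref{thm:main} applies.

For the formula, note that the root has degree $n$ and lies in $C$ exactly when $\varepsilon=1$. Counting the edges at $C$ gives $(n+1)q=|E|+\varepsilon$. Since $\Delta=n+1$ or $q=1$,
\[
B(q)=\frac q2\big(2|E|-(n+1)(q-1)\big)=\frac{|E|+\varepsilon}{2(n+1)}\big(|E|+n+1-\varepsilon\big).\qedhere
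\]
\end{proof}

With $|E|=|V|-1$, this is the factored form of the two expressions in~\cite{sinnl}, namely
\[
\frac{|E|^2}{2(n+1)}+\frac{|E|}{2}\quad(d\text{ odd}),\qquad
\frac{(|E|-n)^2}{2(n+1)}+\frac{n(|E|-n)}{n+1}+\frac{|E|+n}{2}\quad(d\text{ even}).
\]
This completes the proof of Sinnl's result.

\subsection{Other graphs}

The following converse is not needed above. It shows that Theorem~\ref{thm:main} covers every case in which Algorithm~\ref{alg:dual} certifies optimality.

\begin{theorem}\label{thm:converse}
In any graph, a labeling $\phi$ with $SL_\phi=z^D$ is $q$-packed for some $q$.
\end{theorem}

\begin{proof}
Choose $q$ with $z^D=B(q)$. For the solution of (F1) given by $\phi$, both inequalities in~\eqref{eq:sum} are tight. By the second, every node with label less than $q$ has degree $\Delta$. By the first, every edge with end-labels $a<b$ satisfies
\[
a=q-(q-a)^+-(q-b)^+=\min\{a,q\}-(q-b)^+.
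\]
This forces $a\leq q\leq b$, which is (P1) together with the non-adjacency in (P2).
\end{proof}

\section{Conclusions}\label{sec:con}

The relaxations are exact for paths, cycles and perfect $n$-ary trees for one reason: these graphs have a packed labeling, and the cost of such a labeling is the dual value $B(q)$. The same holds for every bipartite graph in which all nodes of one side, with at most one exception, have maximum degree. One labels that side first and puts the exceptional node last within it. By Theorem~\ref{thm:converse}, a proof of exactness for graphs without a packed labeling needs a stronger bound than that of Algorithm~\ref{alg:dual}.

\begin{thebibliography}{9}

\bibitem{biniaz}
A.~Biniaz, J.-L.~De Carufel, A.~Maheshwari, S.~Odak and M.~Smid.
Minimum sum vertex cover via minimum vertex cover.
arXiv:2609.27117, 2026.

\bibitem{diaz}
J.~D\'iaz, J.~Petit and M.~Serna.
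A survey of graph layout problems.
\emph{ACM Computing Surveys} 34:313--356, 2002.

\bibitem{flt}
U.~Feige, L.~Lov\'asz and P.~Tetali.
Approximating min sum set cover.
\emph{Algorithmica} 40:219--234, 2004.

\bibitem{frv}
G.~Fertin, I.~Rusu and S.~Vialette.
The $S$-labeling problem: An algorithmic tour.
\emph{Discrete Applied Mathematics} 246:49--61, 2018.

\bibitem{gera}
R.~Gera, C.~Rasmussen, P.~St\u{a}nic\u{a} and S.~Horton.
Results on the min-sum vertex cover problem.
\emph{Congressus Numerantium} 178:161--172, 2006.

\bibitem{sinnl}
M.~Sinnl.
Algorithmic expedients for the $S$-labeling problem.
\emph{Computers \& Operations Research}, 2019. doi:10.1016/j.cor.2019.04.014. Numbering as in arXiv:1909.04463.

\bibitem{vialette}
S.~Vialette.
Packing of $(0,1)$-matrices.
\emph{RAIRO Theoretical Informatics and Applications} 40:519--535, 2006.

\end{thebibliography}

\end{document}
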